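# An interior proximal-Newton method for monotone and accretive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of linear systems needed to solve a variational inequality whose operator has an $L$-Lipschitz derivative, given $L$ and a suitably centered starting point within a known distance $R$ of a solution. For a monotone operator on a Hilbert space and a feasible set with a $\nu$-self-concordant barrier, tolerance $\rho$ is reached with $\mathcal O((LR^2/\rho)^{2/5}+\sqrt\nu\log(1/\rho))$ systems, up to a doubly logarithmic factor. The costs of the nonlinearity and of the constraints are thus added rather than multiplied. For an operator that is accretive in $\ell_q$, $2\le q<\infty$, and $\nu$ bound constraints, the same method needs $\mathcal O((LR^2/\rho)^{q/(2q+1)}+q\nu^{1/q}\log(1/\rho))$ systems, up to the same factor. In particular, polylogarithmically many systems solve a box-constrained linear complementarity problem whose matrix has a nonnegative diagonal dominating its rows and columns. A variant solves discounted optimal stopping problems with bounded data using a number of systems that is polylogarithmic in the horizon and the accuracy, and independent of the state space.

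**Mathematics Subject Classification:** 90C33, 90C51, 49M15, 47H06.

**Keywords** Variational inequalities · Proximal-Newton method · Interior-point methods · Accretive operators · Complexity

## 1 Introduction

This paper is about the number of linear systems that a Newton-type method must solve on a smooth problem with constraints. For unconstrained convex minimization, Alves and Svaiter [2] obtained a global rate with one system per iteration. They keep an auxiliary point in the region of quadratic convergence of a proximal subproblem, and move the subproblem only as fast as that region allows. In the extension of this homotopy to monotone variational inequalities [1], as in the earlier method of [12], the linear system becomes a linearized variational inequality, which needs a solver of its own. The interior methods of [11,16] use linear systems only, but they rest on the large-step extragradient scheme, whose ergodic complexity for a tolerance $\rho$ is of order $\rho^{-2/3}$.

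The number of linearized subproblems has recently been reduced. Halpern anchoring gives $\rho^{-1/2}$ [5], and the optimal order $\rho^{-2/5}$ is attained up to logarithms in [9,18,19]; a matching deterministic oracle lower bound is proved in [9]. Suppose that each subproblem is solved by path following with a $\nu$-self-concordant barrier [14]. The resulting bound on the number of linear systems is, up to logarithms, the product $\sqrt\nu\,\rho^{-2/5}$.

We replace this product by a sum, and we show that the square root depends on the norm in which the operator is accretive. Our main result, Theorem 4.1, gives

$$\mathcal O\Big(\big(LR^2/\rho\big)^{q/(2q+1)}+q\,\nu^{1/q}\log(1/\rho)\Big)$$

linear systems, up to a doubly logarithmic factor and with problem data suppressed inside the logarithm. It covers two cases: monotone operators with any self-concordant barrier ($q=2$), and operators accretive in $\ell_q$, $2\le q<\infty$, with $\nu$ bound constraints. The method needs the Lipschitz constant $L$ of the derivative, a distance bound $R$ and a centered starting point. It needs no Lipschitz constant for the operator itself.

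For $q>2$ the bound is of interest already for affine operators. Monotone linear complementarity problems in $\mathbb R^n$ take $\mathcal O(\sqrt n\log(1/\rho))$ interior-point iterations [10], and Vladu [17] lowered $\sqrt n$ to $n^{1/3}$, up to logarithms, for symmetric M-matrices. For matrices that are diagonally dominant by rows and columns we may take $q\approx\log n$, and the count becomes polylogarithmic. For Laplacians a nearly linear-time algorithm is known [4]; it relies on graph-specific constructions, whereas we only solve diagonal perturbations of the given matrix. For discounted optimal stopping, where the classical bound for policy iteration is linear in the number of states [3], we remove the dimension altogether.

The exponent $1/q$ comes from a change of central path. On the orthant, consider the curve $x_i^{q-1}F_i(x)=\mu$ and put $u_i=d\log x_i/d\log\mu$. Accretivity of $F'$ in $\ell_q$ reads
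$$\sum_i|u_i|^{q-2}u_i\big(1-(q-1)u_i\big)\ge0,$$
and Hölder's inequality gives $(q-1)\|u\|_q\le n^{1/q}$. The sum comes from Lemma 2.1, in which a single energy pays both for the turning of the proximal trajectory and for its motion relative to the boundary.

Several ingredients are borrowed. Newton neighborhoods of moving proximal subproblems come from [2,11]. The combination of anchoring and extrapolation comes from [9,18]. Inverse power barriers are classical; see [8,15]. First-order methods for operators that are monotone in non-Euclidean norms are studied in [7]. To our knowledge, matching the order of the barrier to the norm of accretivity is new. All linear systems are solved exactly, constants are not optimized, and we prove no lower bound for the term $\nu^{1/q}$.

**Contents.** Section 2 introduces barriers of order $q$ and compares the solutions of two proximal subproblems. Section 3 studies Newton steps and states the method. Section 4 proves the main theorem. Section 5 gives the dimension-free variant. The appendix contains a scalar lemma and two proofs deferred from Section 2.

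**Notation.** Throughout Sections 2–4, we are in one of two settings:

- $X$ is a real Hilbert space, $q=2$ and $Jh=h$;
- $X$ is the real space $\ell_q$ over a finite or countable index set, $2\le q<\infty$ and $(Jh)_i=|h_i|^{q-2}h_i$.

In both, $\langle h,Jh\rangle=\|h\|^q$ and $|\langle g,Jh\rangle|\le\|g\|\|h\|^{q-1}$. We write $\log^+t=\max\{\log t,0\}$. From now on, constants hidden in $\mathcal O(\cdot)$ are absolute.

## 2 Interior proximal subproblems for accretive operators

Let $C\subset X$ be closed and convex with nonempty interior $U$. We consider the problem

$$\text{find } x\in C\quad\text{such that}\quad\langle F(x),J(y-x)\rangle\ge0\quad\forall y\in C.\tag{1}$$

For $q=2$ this is the usual variational inequality. If $C$ is a box, changing one coordinate at a time shows that (1) is the usual mixed complementarity problem, for every $q$. We assume that (1) has a solution $\bar x$, and that $F:C\to X$ is accretive and has a Lipschitz derivative on $U$:

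$$\langle F(x)-F(y),J(x-y)\rangle\ge0\quad(x,y\in C),\qquad\|F'(x)-F'(y)\|\le L\|x-y\|\quad(x,y\in U).\tag{2}$$

The value $L=0$ is allowed. Given $\rho,\eta>0$, we seek $(x,w)\in C\times X$ with

$$\|F(x)+w\|\le\rho,\qquad\langle w,J(y-x)\rangle\le\rho\,\eta^{q-1}\quad\forall y\in C.\tag{3}$$

**Definition 2.1** A continuously differentiable map $B:U\to X$ is a *barrier of order $q$ with parameter $\nu\ge1$* if there are seminorms $\|\cdot\|_x$ such that the following hold for all $x\in U$ and $g,h\in X$, where $t:=\|h\|_x$.

(B1) $\langle B'(x)h,Jh\rangle=t^q$ and $|\langle B'(x)h,Jg\rangle|\le t\|g\|_x^{q-1}$.

(B2) If $t<1$, then $x+h\in U$ and
$$(1-t)\|g\|_x^{q-1}\le\|g\|_{x+h}^{q-1}\le\frac{\|g\|_x^{q-1}}{1-t},\qquad|\langle B(x+h)-B(x)-B'(x)h,Jg\rangle|\le\frac{t^2}{1-t}\|g\|_x^{q-1}.$$

(B3) If $x+h\in U$, then $\langle B(x+h)-B(x),Jh\rangle\ge t^q/(1+t)$.

(B4) $|\langle B(x),Jh\rangle|\le\nu^{1/q}t^{q-1}$. If $x+h\in C$, then $\langle B(x),Jh\rangle\le q^q\nu$.

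**Proposition 2.1** (a) *The gradient of a $\nu$-self-concordant barrier for $C$ is a barrier of order $2$ with parameter $\nu$.*

(b) *Let $C\subset\ell_q$ be defined by at most $\nu$ bounds $\pi_j(x):=\varsigma_j(x_{i_j}-b_j)\ge0$, with $\varsigma_j=\pm1$. Then*
$$B(x):=-\sum_j\varsigma_j\Big(\frac{q-1}{\pi_j(x)}\Big)^{q-1}e_{i_j}$$
*is a barrier of order $q$ with parameter $\nu$.*

This proposition and the inequality

$$\|g\|^q\ge\|h\|^q+q\langle g-h,Jh\rangle+2^{1-q}\|g-h\|^q\tag{4}$$

are proved in Appendix A.2.

From now on we fix a barrier $B$ of order $q$ and a point $x_0\in U$, and we put
$$\chi:=2q\,\nu^{1/q}.$$
For $\lambda,\mu>0$, $\alpha\ge0$ and a center $c\in X$, the *interior proximal subproblem* is to find a zero in $U$ of

$$\Phi(y):=\lambda\big(F(y)+\alpha(y-x_0)+\mu B(y)\big)+y-c.\tag{5}$$

We always write $\beta:=\lambda\mu$. By (2) and (B3), $\Phi$ has at most one zero. Existence is shown in Lemma 3.1.

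The next lemma is the basic estimate of the paper.

**Lemma 2.1** *Let $z$ and $z_+$ be zeros of (5) for the data $(\lambda,\alpha,\mu,c)$ and $(\lambda_+,\alpha_+,\mu_+,c_+)$. Define*
$$u:=z_+-z,\qquad v:=c_+-c+\Big(\frac{\lambda_+}\lambda-1\Big)(z-c)+\lambda_+(\alpha-\alpha_+)(z-x_0),$$
$$E:=\big(\|v-u\|^q+\beta_+\min\{1,\|u\|_z\}^q\big)^{1/q},\qquad\xi:=\nu^{1/q}\,|\mu/\mu_+-1|.$$
*If $\xi\le1/4$, then*
$$(1+q\lambda_+\alpha_+)\|u\|^q+(E/2)^q\le\|v\|^q+\frac q4\,\beta_+(4\xi)^q.\tag{6}$$

*Proof* Let $\Phi_+$ be the map (5) for the second data. From $\Phi(z)=0$ we get
$$\Phi_+(z_+)-\Phi_+(z)=v+\beta_+(\mu/\mu_+-1)B(z).$$
Put $t=\|u\|_z$ and pair this identity with $Ju$. By (2), (B3) and (B4),
$$(1+\lambda_+\alpha_+)\|u\|^q+\beta_+t^{q-1}\Big(\frac t{1+t}-\xi\Big)\le\langle v,Ju\rangle.\tag{7}$$
Let $\bar t=\min\{1,t\}$, so that $t/(1+t)\ge\bar t/2$. Considering separately the cases $\bar t\ge4\xi$ and $t=\bar t<4\xi$, we find
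$$t^{q-1}(\bar t/2-\xi)\ge\tfrac14\bar t^{\,q}-\tfrac14(4\xi)^q.$$
Moreover, (4) gives $q\langle v,Ju\rangle\le\|v\|^q+(q-1)\|u\|^q-2^{1-q}\|v-u\|^q$. Multiplying (7) by $q$ and inserting these bounds proves (6), because $2^{1-q}$ and $q/4$ both exceed $2^{-q}$. □

**Lemma 2.2** *Let $\alpha,\delta>0$ and $\mu=\alpha(\delta/\chi)^q$. A zero $z$ of (5) satisfies*
$$\|z-x_0\|\le2\|x_0-\bar x\|+\frac\delta2+\frac{\|z-c\|}{\lambda\alpha}.$$

*Proof* Let $h=z-\bar x$. By (1) and (2), $\langle F(z),Jh\rangle\ge0$. By (B4), $\mu\langle B(z),Jh\rangle\ge-\alpha(\delta/2)^q$. Pairing $\Phi(z)=0$ with $Jh$ therefore yields
$$\|h\|^q\le\Big(\|x_0-\bar x\|+\frac{\|z-c\|}{\lambda\alpha}\Big)\|h\|^{q-1}+(\delta/2)^q.$$
Hence $\|h\|\le\|x_0-\bar x\|+\|z-c\|/(\lambda\alpha)+\delta/2$, and the triangle inequality finishes the proof. □

## 3 An interior proximal-Newton method for variational inequalities

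Fix a subproblem (5) and a number $r>0$ with

$$\lambda Lr\le1,\qquad r\le\beta^{1/q}.\tag{8}$$

For $y\in U$ define the norm $|h|_y:=(\|h\|^q+\beta\|h\|_y^q)^{1/q}$. Then $\|h\|_y\le|h|_y/r$. By (B2), a displacement $h$ with $t=\|h\|_y<1$ changes $\|\cdot\|_y$ and $|\cdot|_y$ by a factor of at most $(1-t)^{-1/(q-1)}\le(1-t)^{-1}$.

By (2) and (B1),
$$\langle\Phi'(y)h,Jh\rangle\ge|h|_y^q.\tag{9}$$
Every operator $A$ on the segment from $I$ to $\Phi'(y)$ thus satisfies $\|Ah\|\ge\|h\|$, so $\Phi'(y)$ is invertible by the method of continuity. The same holds for $I+\beta B'(y)$. Define the Newton step and the neighborhoods
$$s(y):=-\Phi'(y)^{-1}\Phi(y),\qquad\mathcal N_\theta:=\{y\in U:\ |s(y)|_y\le\theta r\}.$$

**Lemma 3.1** *The following hold:*

(a) *if $y\in\mathcal N_\theta$ with $\theta<1$, then $y+s(y)\in\mathcal N_{\theta^2/(1-\theta)^2}$;*

(b) *$\Phi$ has a zero $z$, and $|z-y|_y\le3|s(y)|_y$ for all $y\in\mathcal N_{1/4}$;*

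(c) *if $y\in U$ and $|z-y|_y\le r/5$, then $y\in\mathcal N_{1/4}$.*

*Proof* Let $|h|_y\le\theta r$ with $\theta<1$. By (8), $\lambda L\|h\|\le\theta$ and $\|h\|_y\le\theta$. So $y+h\in U$, and (2), (B2) and Hölder's inequality give
$$\begin{aligned}|\langle\Phi(y+h)-\Phi(y)-\Phi'(y)h,Jg\rangle|&\le\frac\theta{1-\theta}\big(\|h\|\|g\|^{q-1}+\beta\|h\|_y\|g\|_y^{q-1}\big)\\&\le\frac\theta{1-\theta}|h|_y|g|_y^{q-1}.\end{aligned}\tag{10}$$

(a) Put $y_+=y+s(y)$ and $g=s(y_+)$. Using (9), then (10) with $h=s(y)$, and then (B2), we obtain
$$|g|_{y_+}^q\le|\langle\Phi(y_+),Jg\rangle|\le\frac{\theta^2r}{1-\theta}|g|_y^{q-1}\le\frac{\theta^2r}{(1-\theta)^2}|g|_{y_+}^{q-1}.$$

(b) Let $y_j$ be the Newton iterates from $y_0=y\in\mathcal N_{1/4}$, and let $\theta_j=|s(y_j)|_{y_j}/r$. By (a), $\theta_j\le1/4$ for all $j$. We have
$$|s(y_j)|_y\le b_j:=r\theta_j\prod_{i<j}(1-\theta_i)^{-1},\qquad b_{j+1}\le\frac{\theta_j}{(1-\theta_j)^3}\,b_j\le\frac23b_j.$$
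Thus $y_j$ converges to a point $z$ with $|z-y|_y\le3\theta_0r<r$. Hence $z\in U$, and $\Phi(z)=0$ by continuity.

To prove existence for every center, note that the set of centers for which (5) has a zero is nonempty. If $c$ is in this set, with zero $z$, and $\|c'-c\|\le r/4$, then (9) shows that $z\in\mathcal N_{1/4}$ for the center $c'$. So $c'$ is in the set, which must therefore be $X$.

(c) Apply (9) and (10) with $h=z-y$, $g=s(y)-h$ and $\theta=1/5$. This gives $|g|_y\le r/20$, and so $|s(y)|_y\le r/4$. □

The distance between consecutive zeros will be allowed to exceed $r$. The next lemma shows that we can jump from one neighborhood to the next whenever $E$ is small.

**Lemma 3.2** *Let $z,z_+,u,v,E$ be as in Lemma 2.1, and let $r$, $|\cdot|_y$ and $\mathcal N_{1/4}$ refer to the second subproblem. Suppose that $y\in U$ and $\tilde v\in X$ satisfy*
$$|z-y|_y\le r/100,\qquad\|\tilde v-v\|\le r/100,$$
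*and that $E\le r/10$. Then $y+(I+\beta_+B'(y))^{-1}\tilde v\in\mathcal N_{1/4}$.*

*Proof* By (8), $\|z-y\|_y\le0.01$ and $\|u\|_z\le0.1$. Hence $\|u\|_y\le\|u\|_z/0.99\le0.102$. For $h=(I+\beta_+B'(y))^{-1}\tilde v$ we have
$$(I+\beta_+B'(y))(h-u)=\tilde v-u-\beta_+B'(y)u.$$
Pairing with $J(h-u)$ and using (B1) and Hölder's inequality, we find
$$|h-u|_y\le\big(\|\tilde v-u\|^q+\beta_+\|u\|_y^q\big)^{1/q}\le r/100+E/0.99\le0.112\,r.$$
It follows that $\|h\|_y\le1/4$ and $|y+h-z_+|_y\le0.122\,r$. Therefore $y+h\in U$ and $|y+h-z_+|_{y+h}\le r/5$, and Lemma 3.1(c) applies. □

We assume that $x_0$ and a number $R>0$ satisfy

$$\|x_0-\bar x\|\le R,\qquad(R/\chi)^q\|B(x_0)\|\le R/2.\tag{11}$$

The parameters of the method are the following functions of a variable $\ell\in\mathbb R$:

$$\begin{gathered}\alpha:=\frac\rho{8R}e^{\max\{-\ell,0\}},\qquad\delta:=Re^{-\max\{\ell,0\}},\qquad\frac1\tau:=100\Big(\chi+\big(L\delta/\alpha\big)^{q/(2q+1)}\Big),\\ \lambda:=\tau/\alpha,\qquad\mu:=\alpha(\delta/\chi)^q,\qquad D:=\tau\delta,\qquad r:=100\,\tau^{1/q}D.\end{gathered}\tag{12}$$

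They satisfy (8), since $r/\beta^{1/q}=100\tau\chi\le1$ and $\lambda Lr=100\tau^{2+1/q}L\delta/\alpha\le1$.

For a subproblem with these parameters, we call $y\in U$ *accurate* if $|s(y)|_y\le\tau D/300$. As $\tau D\le r/100$, Lemma 3.1(b) gives
$$|z-y|_y\le\tau D/100\quad\text{for every accurate }y.\tag{13}$$

We can now state the method.

---

**Algorithm 1** An interior proximal-Newton method

0) Let $x_0,R$ satisfy (11) and let $\rho,\eta>0$. Set $k=1$ and
$$\ell_0:=-\log^+\big(16\|F(x_0)\|/\rho\big),\qquad x_{-1}:=x_0+\lambda(\ell_0)\big(F(x_0)+\mu(\ell_0)B(x_0)\big);$$

1) set $\ell_k:=\ell_{k-1}+\tau(\ell_{k-1})/100$, $d:=x_{k-1}-x_{k-2}$ and $m:=1$. For $\sigma\in[0,1]$, let $S(\sigma)$ be the subproblem with center $c(\sigma):=x_{k-2}+\sigma d$ and parameters (12) taken at $\ell_{k-1}+\sigma(\ell_k-\ell_{k-1})$;

2) set $y:=x_{k-1}$. For $j=1,\dots,m$, with all quantities referring to $S(j/m)$:

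  **(2.a)** let $y\leftarrow y+(I+\beta B'(y))^{-1}d/m$;

  **(2.b)** if $y\notin\mathcal N_{1/4}$, double $m$ and restart step 2;

  **(2.c)** while $y$ is not accurate, let $y\leftarrow y+s(y)$;

3) set $x_k:=y$. If $\ell_k\ge\log^+(R/\eta)$, then **stop** and output, with the data of $S(1)$,
$$x:=y+s(y),\qquad w:=\mu\big(B(y)+B'(y)s(y)\big);$$

4) increase $k$ by one and return to step 1.

---

**Remarks.** 1) Iteration $k$ is an inexact proximal step with center $x_{k-1}$. The Tikhonov parameter $\alpha$ decreases while $\ell<0$, and afterwards only the barrier is driven to zero. 2) The test in (2.b) first checks that $y\in U$, so $F$ is never evaluated outside $U$. 3) For a box, $B'$ is diagonal, and every nontrivial system is a diagonal perturbation of $F'(y)$. 4) A zero of $B$, such as an analytic center, satisfies the second condition in (11). 5) Suppose we know $a\in C$ with $\|a-\bar x\|\le R/2$. Then the solution of $x_0+(R/\chi)^qB(x_0)=a$ satisfies (11), because pairing with $J(a-x_0)$ and using (B4) gives $\|a-x_0\|\le R/2$. This equation does not involve $F$, and we do not count its cost. 6) For a box there is an explicit choice. Put $t=R/(2\nu^{1/q})$, and move each coordinate of $a$ as little as possible to distance at least $t$ from its bounds, or to the midpoint if its interval is shorter than $2t$. The resulting $x_0$ has $\|x_0-a\|\le R/2$ and $\|B(x_0)\|\le\nu^{1/q}(q/t)^{q-1}$, which gives (11).

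## 4 Complexity analysis

A single iteration of Algorithm 1 may need many substeps. We show that such an iteration must reduce the normalized step length
$$a_k:=\|x_k-x_{k-1}\|/D(\ell_k),$$
so that the average number of substeps is bounded. Let $m_k$ be the final value of $m$ in iteration $k$.

**Proposition 4.1** *Every iteration of* Algorithm 1 *is finite. Moreover, $a_k\le1$ for all $k\ge0$, and for $k\ge1$*
$$m_k\le2+\frac{2\,(a_{k-1}^q-a_k^q)}{q\,\tau(\ell_{k-1})}.\tag{14}$$

*Proof* By step 0, $x_0$ is the exact zero of the first subproblem $S(0)$. Since $\alpha(\ell_0)\ge2\|F(x_0)\|/R$ and $\delta(\ell_0)=R$, condition (11) gives $a_0\le1$. The subproblem $S(1)$ of one iteration is the subproblem $S(0)$ of the next. So we may assume inductively that $a:=a_{k-1}\le1$ and that $x_{k-1}$ is accurate for $S(0)$.

In this proof $\epsilon:=1/100$, the letters $\tau,\delta,D,r$ denote values at $\ell_{k-1}$, and $z(\sigma)$ is the zero of $S(\sigma)$. The logarithms of the functions $\alpha,\delta,\tau,\lambda,\mu,D$ in (12) are Lipschitz in $\ell$, with constants $1,1,\frac12,\frac32,q,\frac32$. Since $q\tau\le1/200$ and $\ell_k-\ell_{k-1}=\epsilon\tau$, all functions in (12), and $\beta$, vary by a factor less than $1.01$ during the iteration. We will also use

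$$(b+e)^q\le b^q+(1+e)^q-1\le b^q+2qe\qquad(0\le b\le1,\ 0\le e\le1/q).\tag{15}$$

*One substep.* Let $0\le\sigma<\sigma+\Delta\le1$, and assume for the moment that
$$\|z(\sigma)-c(\sigma)\|\le2D.\tag{16}$$
Lemma 2.2 then gives $\|z(\sigma)-x_0\|\le5R$. Apply Lemma 2.1 to $S(\sigma)$ and $S(\sigma+\Delta)$, for which $c_+-c=\Delta d$.

The change of $\lambda$ contributes at most $3.1\epsilon\tau\Delta D$ to $\|v-\Delta d\|$. The change of $\alpha$ vanishes unless $\ell_{k-1}<0$. In that case $D=\tau R$, and it contributes at most $5.2\epsilon\tau\Delta D$. Hence
$$\|v-\Delta d\|\le9\epsilon\tau\Delta D.\tag{17}$$
Next, $\xi\le\nu^{1/q}\cdot2q\epsilon\tau\Delta=\epsilon\chi\tau\Delta\le1/4$ and $\beta_+\le1.01\tau(\delta/\chi)^q$. Therefore
$$\frac q4\beta_+(4\xi)^q\le\frac{1.01}4\,q\tau(4\epsilon\Delta D)^q\le\epsilon q\tau(\Delta D)^q.$$
Combining this bound with (6), (15) and (17), we obtain
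$$\Big(1+\frac{q\tau}2\Big)\Big(\frac{\|u\|}{\Delta D}\Big)^q+\Big(\frac E{2\Delta D}\Big)^q\le a^q+19\epsilon q\tau.\tag{18}$$
In particular, $\|u\|\le\Delta D$ and $E\le3\Delta D$.

By (13), condition (16) holds at $\sigma=0$. Thus $\|z(\sigma)-z(0)\|\le\sigma D$ for every $\sigma$, and
$$\|z(\sigma)-c(\sigma)\|\le\sigma D+\|z(0)-x_{k-1}\|+(1-\sigma)\|d\|\le2D.$$
So (16)–(18) hold for all $\sigma$ and $\Delta$.

*Restarts.* Let $E_{m,j}$ be the value of $E$ for $\sigma=(j-1)/m$ and $\Delta=1/m$. At the start of substep $j$, the point $y$ is accurate for $S((j-1)/m)$. By (13), (17) and $\tau D\le r/100$, the first two hypotheses of Lemma 3.2 hold with $\tilde v=d/m$. Consequently,
$$\text{a restart in substep }j\text{ implies }E_{m,j}>r/20.\tag{19}$$
Since $E_{m,j}\le3D/m$, there are finitely many restarts. Each loop (2.c) is finite by Lemma 3.1(a). Hence $x_k$ is defined and is accurate for $S(1)$.

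*The whole iteration.* Let $b=\|z(1)-z(0)\|/D\le1$. Using (13) at both ends and $D/D(\ell_k)\le1+1.6\epsilon\tau$, we find $a_k\le b+4\epsilon\tau$. By (15), $a_k^q\le b^q+8\epsilon q\tau$.

Take any $m\ge1$ and average (18) over the $m$ substeps. By convexity, the average of the terms $(m\|u\|/D)^q$ is at least $b^q$. This yields
$$\Big(1+\frac{q\tau}2\Big)a_k^q+m^{q-1}\sum_{j=1}^m\Big(\frac{E_{m,j}}{2D}\Big)^q\le a^q+28\epsilon q\tau\le a^q+\frac{q\tau}2.\tag{20}$$
It follows that $a_k\le1$, and that the right-hand side of (14) is at least $1$.

Finally, if $m_k>1$, there was a restart with $m=m_k/2$. By (19), one term of the corresponding sum exceeds $(r/(40D))^q=2.5^q\tau\ge q\tau$. Now (20) gives $q\tau m_k/2\le a^q-a_k^q+q\tau/2$, which implies (14). □

Our main result follows.

**Theorem 4.1** *Assume (2), let $C$ have a barrier of order $q$ with parameter $\nu$, and let $x_0,R$ satisfy (11) for some solution $\bar x$ of (1). For $\rho,\eta>0$ put*
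$$\Lambda:=1+\log^+\frac{\|F(x_0)\|}\rho+\log^+\frac R\eta.$$
*Then* Algorithm 1 *outputs a pair $(x,w)$ satisfying (3). The number of linear systems it solves, and the number of evaluations of $F,F',B,B'$, are*
$$\mathcal O\left(\Big[\Big(\frac{LR^2}\rho\Big)^{\frac q{2q+1}}+q\,\nu^{1/q}\Lambda\Big]\log\log\Big(16+q\nu^{1/q}+\frac{LR^2}\rho\Big)\right).\tag{21}$$

*Proof* Put $\omega=q/(2q+1)\ge2/5$ and $\kappa=8LR^2/\rho$, so that
$$1/\tau(\ell)=100\big(\chi+\kappa^\omega e^{-\omega|\ell|}\big).$$
The integral of $1/\tau$ over each interval $[\ell_{k-1},\ell_k]$ is at least $1/101$. Hence the number $K$ of iterations satisfies
$$K\le1+101\int_{\ell_0}^{\log^+(R/\eta)}\frac{d\ell}{\tau(\ell)}=\mathcal O(\chi\Lambda+\kappa^\omega).$$
The function $1/\tau$ is nondecreasing for $\ell\le0$ and nonincreasing for $\ell\ge0$. Summation by parts in (14), with $0\le a_k\le1$, therefore gives
$$\sum_{k=1}^Km_k\le2K+\frac1{\tau(0)}=\mathcal O(\chi\Lambda+\kappa^\omega).$$

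Including restarts, iteration $k$ performs fewer than $2m_k$ substeps. By Lemma 3.1(a), $i$ Newton steps from $\mathcal N_{1/4}$ lead to $\mathcal N_\theta$ with $\theta\le2^{-2^i}$. Such a point is accurate once $\theta\le\tau/30000$. So each substep uses $\mathcal O(\log\log(1/\tau(0)))$ systems and evaluations, which proves (21).

It remains to check (3). Let all parameters be taken at $\ell_K$, so that $\alpha=\rho/(8R)$ and $\delta\le\min\{R,\eta\}$. Write $y=x_K$, $c=x_{K-1}$ and $s=s(y)$. The Newton equation reads
$$F(y)+F'(y)s+w=-\alpha(x-x_0)-(x-c)/\lambda.$$
We have $\|y-c\|\le D$ and $\|s\|\le\tau D/300$. By (13) and Lemma 2.2, $\|x-x_0\|\le5R$. By (8), $L\|s\|^2\le\|s\|/\lambda$. Since $D/\lambda=\alpha\delta$,
$$\|F(x)+w\|\le\frac L2\|s\|^2+5\alpha R+\frac{D+\|s\|}\lambda\le5\alpha R+2\alpha\delta\le\rho.$$

Now let $y'\in C$, $h=(y'-x)/2$ and $t=\|h\|_x$. Then $x+h\in U$. Using (B3) at $x$ and (B4) at $x+h$, we get
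$$\langle B(x),Jh\rangle\le q^q\nu-\frac{t^q}{1+t}.$$
Since $\|s\|_y\le1/4$, (B2) gives $|\langle w/\mu-B(x),Jh\rangle|\le t^{q-1}/2$. Also $t^{q-1}/2-t^q/(1+t)\le1/2$ for all $t\ge0$. Hence $\langle w,Jh\rangle\le2\mu q^q\nu$, and
$$\langle w,J(y'-x)\rangle=2^{q-1}\langle w,Jh\rangle\le\mu\chi^q=\alpha\delta^q\le\rho\,\eta^{q-1}.\qquad□$$

For $q=2$ we obtain, in particular, a bound for the strong gap.

**Corollary 4.1** *Let $X$ be a Hilbert space, let $F$ satisfy (2), and suppose that (1) has a solution. Let $C$ have diameter at most $R$ and a $\nu$-self-concordant barrier with minimizer $x_0$. Then a point $x\in C$ with $\sup_{y\in C}\langle F(x),x-y\rangle\le\varepsilon$ is found with*
$$\mathcal O\left(\Big[\Big(\frac{LR^3}\varepsilon\Big)^{2/5}+\sqrt\nu\,\log\Big(2+\frac{R\|F(x_0)\|}\varepsilon\Big)\Big]\log\log\Big(16+\nu+\frac{LR^3}\varepsilon\Big)\right)$$
*linear systems.*

*Proof* Use Proposition 2.1(a) and Theorem 4.1 with $\eta=R$ and $\rho=\varepsilon/(2R)$. By (3), $\langle F(x),x-y\rangle\le\rho R+\rho\eta=\varepsilon$. □

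When the operator is accretive in every $\ell_q$, we are free to choose $q$.

**Corollary 4.2** *Let $C\subset\mathbb R^n$ be a box with nonempty interior, with projection $P_C$. Let $F(x)=Mx+(\varphi_i(x_i))_i$, where each $\varphi_i$ is nondecreasing with an $L$-Lipschitz derivative and*
$$M_{ii}\ge\max\Big\{\sum_{j\ne i}|M_{ij}|,\ \sum_{j\ne i}|M_{ji}|\Big\}\qquad\forall i.$$
*Suppose that we know $a\in C$ and $R_0>0$ with $\|a-\bar x\|_\infty\le R_0$ for a solution $\bar x$. Run* Algorithm 1 *with $q=2+\log n$, $\nu=2n$, $R=2eR_0$, $\eta=\rho$, and $x_0$ as in Remark 6. It finds $x\in C$ with $\|x-P_C(x-F(x))\|_\infty\le2\rho$ using*
$$\mathcal O\left(\Big[\sqrt{LR_0^2/\rho}+\Lambda\log(2n)\Big]\log\log\big(16+\log n+LR_0^2/\rho\big)\right)$$
*linear systems. If $F$ is affine, the terms containing $L$ are absent.*

*Proof* Young's inequality gives
$$\langle Mh,Jh\rangle\ge\sum_iM_{ii}|h_i|^q-\sum_{i\ne j}|M_{ij}|\Big(\frac{q-1}q|h_i|^q+\frac1q|h_j|^q\Big)\ge0.$$
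The diagonal part of $F$ is accretive, and its derivative is $L$-Lipschitz in $\ell_q$. So (2) holds. Since $(2n)^{1/q}\le e$, we have $\|a-\bar x\|_q\le R/2$, and (21) gives the stated count.

For $y=P_C(x+w)$ we have $w_i(y_i-x_i)\ge(y_i-x_i)^2$. Hence $\|y-x\|_q^q\le\langle w,J(y-x)\rangle\le\rho^q$. As $P_C$ is nonexpansive in $\ell_q$ and $\|F(x)+w\|_q\le\rho$, the claim follows. □

**Remark.** Corollary 4.2 covers the standard finite-difference discretization of $-\Delta u+\varphi(u)$ with one or two obstacles. The mesh size enters only through logarithms.

## 5 A dimension-free variant for contractions in the supremum norm

Let $X$ now be the space of bounded measurable functions on a measurable space, with the supremum norm. Algebraic operations and inequalities between functions are pointwise. Let $P$ be a linear operator on $X$ with $\|P\|\le\gamma<1$, let $0\ne b\in X$, and consider

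$$x=\max\{Px+b,\,0\}.\tag{22}$$

The right-hand side is a contraction, so there is a unique solution $\bar x$. A discounted optimal stopping problem with bounded data takes this form after the stopping reward is subtracted from the value function. We do not assume that $P$ is positive.

Here the order of the barrier can be matched to the horizon instead of the dimension. Put
$$F(x):=x-Px-b,\qquad H:=\frac1{1-\gamma},\qquad q:=\log_2(5H^2),\qquad p:=q-1.$$
Let $x_0$ be the constant function $T:=2H\|b\|$. Then
$$\|b\|\le F(x_0)\le5H\|b\|.\tag{23}$$

---

**Algorithm 2** A Newton method for (22)

0) Set $k=1$;

1) put $v:=1.01^{-k}F(x_0)\,(T/x_{k-1})^p$ and $W:=pv/x_{k-1}$, and solve
$$(I-P+W)s=v-F(x_{k-1});$$

2) set $x_k:=x_{k-1}+s$, increase $k$ by one and return to step 1.

---

**Lemma 5.1** *Let $x\in X$ with $\inf x>0$, and let $W=aF(x_0)x^{-q}$ for a number $a>0$. Then $I-P+W$ is invertible. If $(I-P+W)h=Wg$ and $|g|\le x$, then $|h|\le4x$.*

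*Proof* Invertibility follows from $\|(1+W)^{-1}P\|\le\gamma$. For any $g\in X$, the solution satisfies
$$h=\frac{Ph+Wg}{1+W}.\tag{24}$$
This implies both $\|h\|\le\|g\|$ and $\|h\|\le H\|Wg\|$.

Fix a point $i$. Split $g=g_1+g_2$, where $g_1$ is the part of $g$ on the set $\{x\le2x(i)\}$, and split $h=h_1+h_2$ accordingly. The first bound gives $|h_1(i)|\le2x(i)$. The second bound, with (23), gives
$$\|h_2\|\le Ha\|F(x_0)\|\,(2x(i))^{1-q}\le5H^2\,2^{1-q}\,W(i)x(i)=2W(i)x(i).$$
Since $g_2(i)=0$, (24) yields $|h_2(i)|\le\|h_2\|/W(i)\le2x(i)$. □

**Theorem 5.1** Algorithm 2 *is well defined, and $\|x_k-\bar x\|\le\rho$ for every*
$$k\ge101\,\log_2(5H^2)\,\log^+\frac{4H^2\|b\|}\rho.$$

*Proof* Let $v_k=1.01^{-k}F(x_0)(T/x_k)^p$. We claim that
$$\inf x_k>0,\qquad|F(x_k)/v_k-1|\le1/125.\tag{25}$$
This is clear for $k=0$. Assume it for $k-1$. Since $v=v_{k-1}/1.01$,
$$|v-F(x_{k-1})|\le\frac v{50}=\frac{Wx_{k-1}}{50p}.$$
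By Lemma 5.1, the function $u=ps/x_{k-1}$ satisfies $|u|\le0.08$, and so $\inf x_k>0$. The linear system gives $F(x_k)=v(1-u)$, while $v_k=v(1+u/p)^{-p}$. By Lemma A.1(a),
$$|F(x_k)/v_k-1|\le(0.08/0.92)^2\le1/125,$$
which proves the claim.

By (23) and (25), $0<x_k^pF(x_k)\le3\cdot1.01^{-k}T^q$. Therefore
$$0\le x_k-\max\{Px_k+b,0\}=\min\{x_k,F(x_k)\}\le2T\cdot1.01^{-k/q}.$$
The contraction property now gives $\|x_k-\bar x\|\le4H^2\|b\|\cdot1.01^{-k/q}$. The result follows from $\log1.01\ge1/101$. □

## A Appendix

### A.1 A scalar lemma

**Lemma A.1** *Let $p\ge1$ and $\psi(a):=(1+a/p)^{-p}$ for $a>-p$. Then:*

(a) *if $|a|\le t<1$, then $1-t\le\psi(a)\le1/(1-t)$ and $|\psi(a)-1+a|\le a^2/(1-t)$;*

(b) *$(1-\psi(a))\operatorname{sign}a\ge|a|/(1+|a|)$.*

*Proof* Convexity gives $\psi(a)\ge1-a$. Bernoulli's inequality gives $\psi(a)\le1/(1+a)$ for $a>-1$. These two bounds imply (b) and the first part of (a). The coefficient of $a^k$ in the Taylor series of $\psi$ has modulus $\prod_{j=1}^k\frac{p+j-1}{pj}\le1$, which gives the second part of (a). □

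### A.2 Proofs deferred from Section 2

*Proof of (4).* Clarkson's inequality [6], which for $q=2$ is the parallelogram law, states that
$$\Big\|\frac{g+h}2\Big\|^q+\Big\|\frac{g-h}2\Big\|^q\le\frac{\|g\|^q+\|h\|^q}2.$$
By convexity, the first term is at least $\|h\|^q+\frac q2\langle g-h,Jh\rangle$. Rearranging gives (4). □

*Proof of Proposition 2.1.* (a) Let $f$ be the barrier, $B=\nabla f$ and $t=\|h\|_x:=\langle\nabla^2f(x)h,h\rangle^{1/2}$. Property (B1) is the Cauchy–Schwarz inequality, and $|\langle\nabla f(x),h\rangle|\le\sqrt\nu\,t$ is part of the definition of a self-concordant barrier. We use the following standard facts ([14, Chapter 2], [13, Chapter 5]):

- if $t<1$, then $x+h\in U$ and $(1-t)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-t)^{-2}\nabla^2f(x)$;
- if $x+h\in U$, then $\langle\nabla f(x+h)-\nabla f(x),h\rangle\ge t^2/(1+t)$;
- if $x+h\in C$, then $\langle\nabla f(x),h\rangle\le\nu$.

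Each is checked on affine subspaces of dimension at most two, so they hold in Hilbert spaces. They give (B3), (B4) and the first part of (B2). The first fact also bounds the remainder in (B2) by
$$\int_0^1\big((1-\sigma t)^{-2}-1\big)\,t\,\|g\|_x\,d\sigma=\frac{t^2}{1-t}\|g\|_x.$$

(b) Let $p=q-1$ and $\phi(a)=|a|^{q-2}a$. Define $\hat h_j=p\,\varsigma_jh_{i_j}/\pi_j(x)$ and $\|h\|_x=\|\hat h\|_q$. Then $\pi_j(x+h)=\pi_j(x)(1+\hat h_j/p)$, and
$$\langle B(x+h),Jg\rangle=-\sum_j\psi(\hat h_j)\phi(\hat g_j),\qquad\langle B'(x)h,Jg\rangle=\sum_j\hat h_j\phi(\hat g_j).$$
Hölder's inequality gives (B1) and the first part of (B4). If $x+h\in C$, then $\hat h_j\ge-p$ for all $j$, so $\langle B(x),Jh\rangle\le p^p\nu\le q^q\nu$.

Note that $|\hat h_j|\le t$. If $t<1$, then $x+h\in U$, and passing from $x$ to $x+h$ multiplies $\hat g_j$ by $\psi(\hat h_j)^{1/p}$. So Lemma A.1(a) gives the first part of (B2). It also bounds the remainder in (B2) by
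$$\frac t{1-t}\sum_j|\hat h_j||\hat g_j|^{q-1}\le\frac{t^2}{1-t}\|g\|_x^{q-1}.$$
Finally, if $x+h\in U$, Lemma A.1(b) yields
$$\langle B(x+h)-B(x),Jh\rangle=\sum_j\big(1-\psi(\hat h_j)\big)\phi(\hat h_j)\ge\sum_j\frac{|\hat h_j|^q}{1+|\hat h_j|}\ge\frac{t^q}{1+t},$$
which is (B3). □
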